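# Multi-TPC: N evaluations nearly match the best N points in Lipschitz subanalytic blackbox multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This research concerns the number of evaluations needed to approximate the global Pareto front of a blackbox with $n$ variables and $m\ge2$ objectives. A solver that spends $N$ evaluations returns at most $N$ points, so it cannot exceed the hypervolume of the best $N$ points of the front. It is proved that one randomized algorithm almost surely misses this bound by only $o(N^{-1/(m-1)})$. The result holds for every problem on a box whose objectives and constraints are Lipschitz and subanalytic, and whose strictly feasible points are dense in the feasible set. No convexity, smoothness or genericity is required. When the front contains a nondegenerate piece of dimension $m-1$, the hypervolume gap of the algorithm is therefore asymptotically equal to that of a solver which knows the Pareto set in advance.

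The algorithm is given its budget, a lower bound on the objectives, and exact objective and constraint values. Only evaluations are counted, and the budget from which the estimate applies depends on the problem. The result is shown to fail for merely Lipschitz problems, and for solvers that do not know their budget.

**Key words.** Multiobjective optimization, derivative-free optimization, blackbox optimization, hypervolume, data profiles, subanalytic functions.

## 1 Introduction

The problem studied here is

$$MOP:\quad \min_{x\in\Omega} f(x)=[f_1(x),\ldots,f_m(x)]^\top,\qquad \Omega=\{x\in X: c(x)\le0\},\qquad X=[0,1]^n,$$

with $m\ge2$. Several constraints are merged into $c$ by taking their maximum. One *evaluation* at $x\in X$ returns the exact values $f(x)$ and $c(x)$, and no derivatives. A solver receives a budget of $N$ evaluations and returns the feasible non dominated points that it has evaluated. The question is how much of the Pareto front this budget can buy.

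Scalarization methods such as BiMADS [2] and MultiMADS [3] divide the budget among single-objective subproblems. List-based methods improve a whole set of non dominated points. They include DMS [12], DFMO [26] and the DMulti-MADS algorithm of Bigeon, Le Digabel and Salomon [6, 7]. On nonsmooth problems, their guarantees concern the stationarity of limit points and carry no rate. On smooth problems, worst-case bounds are known for reaching approximate stationarity [11, 20, 25].

Solvers are nevertheless judged by another criterion. The data profiles of [6] count the evaluations needed to collect a given fraction of the hypervolume of the front. Guarantees relative to the global front exist in terms of near-optimality dimensions [1], under Gaussian process priors [16], and for strongly convex problems with derivatives [5]. For general Lipschitz problems, the worst-case error is of order $N^{-1/n}$ [28].

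A separate literature assumes that the front is known and studies its best $N$-point subsets [4, 9, 27, 31]. Let $\Gamma_N$ be the hypervolume missed by such a subset, and let $d=m-1$. Then $\Gamma_N=O(N^{-1/d})$, and no solver can have a smaller gap. This bound charges nothing for finding the Pareto set.

This work shows that the cost of finding it is of lower order. Let $f$ and $c$ be Lipschitz and subanalytic, and let $\Omega$ be the closure of its strictly feasible points. Given $N$ and a lower bound on the objectives, the proposed algorithm returns a list $L_N$ such that, almost surely,

$$\operatorname{gap}(f(L_N))\le\Gamma_N+N^{-\frac1d-\frac1{32d^4}}\quad\text{for all large }N$$

(Theorem 5.7). The exponent depends neither on $n$ nor on the singularities of the problem. The class contains the Lipschitz functions built from finitely many algebraic operations, maxima, minima and analytic functions on compact boxes. Local fronts, plateaus, curved nonsmooth valleys and disconnected fronts are all allowed. For nondegenerate fronts, the result determines the least budget that passes the test of [6], up to a factor $1+o(1)$ (Theorem 6.1). It also gives a superpolynomial rate for single-objective global minimization in the same class (Corollary 5.7.1).

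The algorithm is named Multi-TPC, for *tilted predictor-corrector*. Several of its ingredients are known:

- Pareto sets have long been traced by continuation [5, 19].
- A generic linear perturbation makes a tame function smooth along a manifold and sharp across it [15]. This structure underlies $\mathcal{VU}$ methods [22] and the nearly linear local method of [13].
- Cutting planes remain useful for star-shaped functions [21].

The contribution is to let the perturbation vanish, so that the original problem is solved, while following the *global* minimizers. Their basins then shrink polynomially. A high-order predictor stays inside them with long steps, and the cost of the corrector is only polylogarithmic in their size. Multi-TPC is a tool for a complexity proof, and no practical efficiency is claimed.

Section 2 introduces the hypervolume and Section 3 recalls subanalytic geometry. Section 4 describes the algorithm, which is analyzed in Section 5. Section 6 gives the consequences for data profiles and the limits of the result, and a conclusion follows.

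## 2 Multiobjective optimization and the hypervolume

A lower bound on the objectives and a reference point are assumed to be given. After rescaling, $f\ge0$ on $\Omega$ and the reference point is $\mathbf 1=(1,\ldots,1)$. In this section, $f(\Omega)$ is any nonempty compact set.

**Definition 2.1.** The hypervolume [34] of $A\subseteq f(\Omega)$ is the volume $HV(A)$ of $(A+\mathbb R^m_+)\cap[0,1]^m$. Set

$$\operatorname{gap}(A)=HV(f(\Omega))-HV(A),\qquad \Gamma_k=\min_{|A|\le k}\operatorname{gap}(A).$$

As in [16], the hypervolume is written as an integral of scalarizations, here those of [30]. For $u\in\mathbb R^d$ and $y\in\mathbb R^m$, let $\omega(u)=\max\{u_1,\ldots,u_d,0\}$, $v(y)=(y_i-y_m)_{i\le d}$ and

$$\psi_y(u)=\max\{y_1-u_1,\ldots,y_d-u_d,y_m\}=y_m+\omega(v(y)-u).$$

Let $\psi_A=\min_{y\in A}\psi_y$, $\varphi=\psi_{f(\Omega)}$ and $T=1-\omega$. These functions are 1-Lipschitz for $\|\cdot\|_\infty$. The point $(u,0)+t\mathbf 1$ lies between $y$ and $\mathbf 1$ exactly when $\psi_y(u)\le t\le T(u)$. Hence

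$$HV(A)=\int_Q(T-\psi_A)_+\,du,\qquad Q=[-1,1]^d.\tag{1}$$

Since $\omega$ is sublinear, for all $u$ and $v$,

$$\psi_y(u)\le\psi_y(v)+\omega(v-u),\quad\text{with equality if }v\in[u,v(y)].\tag{2}$$

**Definition 2.2.** The front is *nondegenerate* if there is a nonempty open set on which $\varphi$ is $C^1$, $\varphi<T$, and $-\nabla\varphi$ is interior to the simplex $\operatorname{conv}\{0,e_1,\ldots,e_d\}$.

Geometrically, the front then contains a piece of $C^1$ hypersurface, below the reference point, whose normal has $m$ positive components.

**Lemma 2.1.** *One has $\Gamma_k=O(k^{-1/d})$ and $\Gamma_{k-1}-\Gamma_k=O(k^{-1-1/d})$. If the front is nondegenerate, there is $\gamma>0$ such that $\Gamma_k\ge\gamma k^{-1/d}$ and $\Gamma_k-\Gamma_{k+1}\ge\gamma k^{-1-1/d}$ for all $k\ge1$.*

*Proof.* Split $Q$ into at most $k/2$ cubes of side $\ell=O(k^{-1/d})$. For each center $v$, take $y\in f(\Omega)$ with $\psi_y(v)=\varphi(v)$. The resulting set satisfies $\psi_A\le\varphi+\ell$, which gives the first bound.

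Now let $A$ attain $\Gamma_k$. The second bound is trivial unless $A$ consists of $k$ points of $[0,1]^m$. For each cube, among the $y\in A$ with $v(y)$ in that cube, keep one with the least $y_m$. This raises $\psi_A$ by at most $\ell$ and loses a volume at most $2^d\ell$. At least $k/2$ points are discarded, and the regions that each of them alone dominates are disjoint parts of the lost volume. One point can thus be removed at a cost $O(\ell/k)$.

Suppose that the front is nondegenerate. As $\omega$ is the support function of the simplex, there are $\gamma_1>0$ and a ball of radius $2\rho$ on which $T-\varphi\ge\gamma_1$ and $\omega(z)+\langle\nabla\varphi,z\rangle\ge\gamma_1\|z\|$ for all $z$. Let $u$ lie in the concentric ball of radius $\rho$ and let $y\in f(\Omega)$. The equality case of (2), with $\psi_y\ge\varphi$, gives

$$\psi_y(u)-\varphi(u)\ge\gamma_1\min\{\|v(y)-u\|,\rho\}.$$

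Given $k$ points, half of this ball is at distance at least $\rho(2k)^{-1/d}$ from all of them. The third bound follows from (1).

Finally, if $A$ attains $\Gamma_k$, some $u$ satisfies $\min\{\psi_A,T\}(u)-\varphi(u)\ge t:=2^{-d}\Gamma_k$. The cube $(u,0)+\varphi(u)\mathbf 1+[0,t)^m$ is missed by $A$ and is dominated by a single point of $f(\Omega)$. Hence $\Gamma_k-\Gamma_{k+1}\ge t^m$. □

## 3 Subanalytic functions

In this work, *subanalytic* means globally subanalytic. These sets form the smallest class that contains the real algebraic sets and the graphs of analytic functions restricted to compact boxes, and that is closed under Boolean operations, products and projections. A function is subanalytic when its graph is. The following facts are used. Unless another source is given, they can be found in [14].

**(S1)** A set defined from subanalytic sets by a first-order formula over the reals is subanalytic.

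**(S2)** A subanalytic set $S\subset\mathbb R^k$ with empty interior has dimension less than $k$ and measure zero. If it is also bounded, its $s$-neighbourhood has volume $O(s)$ as $s\to0$ [32]. For every nonempty subanalytic $S$, $\dim(\overline S\setminus S)<\dim S$. For each $l$, a subanalytic function on an open set is $C^l$ outside a closed subanalytic set of lower dimension.

**(S3)** In a subanalytic family of functions of one variable, the domain of each member splits into a uniformly bounded number of points and of intervals on which the member is $C^1$ and monotone. A positive subanalytic function of $t>0$ is at least $t^K$ near $0$, for some $K$. One that tends to zero is at most $t^\alpha$ near $0$, for some $\alpha>0$.

**(S4)** (Hardt triviality.) Let $D$ be a continuous subanalytic real function. For small $s_0>0$, there is a subanalytic homeomorphism $\Theta:D^{-1}(s_0)\times(0,s_0]\to D^{-1}((0,s_0])$ with $D(\Theta(b,t))=t$.

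**(S5)** (Semismoothness [8].) If $g$ is Lipschitz and subanalytic, then $g(z)-g(\bar z)-\langle\nabla g(z),z-\bar z\rangle=o(\|z-\bar z\|)$ as $z\to\bar z$ through points of differentiability.

**(S6)** (Preparation [24, 29].) The domain of a subanalytic function $g(w',t)$, with $t\in\mathbb R$, splits into finitely many subanalytic pieces such that, on each piece with nonempty interior,

$$g=b_0\,|t-t_0|^{r}\;U\big(b_1,\ldots,b_l,\ b_{l+1}|t-t_0|^{1/e},\ b_{l+2}|t-t_0|^{-1/e}\big).$$

Here $r\in\mathbb Q$, $e$ is a positive integer, $t_0$ and the $b_i$ are subanalytic functions of $w'$, and $t\ne t_0(w')$ on the piece. The argument of $U$ stays in a compact set, near which $U$ is analytic and does not vanish.

The point of the next lemma is that a single exceptional set serves for all orders of differentiation.

**Lemma 3.1.** *Let $g$ be bounded and subanalytic on a dense subset of a compact box $P\subset\mathbb R^k$. There is a compact subanalytic set $Z$, with $\partial P\subseteq Z\subset P$ and $\dim Z<k$, outside which $g$ is $C^\infty$ in each variable separately and*

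$$|\partial_i^pg(w)|\le C_p\,d_i(w)^{-p}\qquad(1\le i\le k,\ p\ge1).$$

*Here $d_i(w)$ is the distance from $w$ to $Z$ along the $i$-th coordinate line.*

*Proof.* Apply (S6) with each coordinate in the role of $t$. Let $Z$ be the closure of the union of $\partial P$, the boundaries of all pieces, and the parts in $P$ of the graphs of all the $t_0$. It has dimension less than $k$ by (S2).

On a piece, applying $(t-t_0)\partial_t$ any number of times replaces $U$ by another analytic function of the same argument. Since $|U|$ is bounded away from zero, $|t-t_0|^p|\partial_t^pg|\le C_p|g|$. The point $(w',t_0(w'))$ is in $Z$ or outside $P$, so $|t-t_0|\ge d_i(w)$. □

## 4 The tilted predictor-corrector algorithm (Multi-TPC)

The first subsection describes the algorithm at a high level. The other two give the construction of the models and the corrector.

Let $\pi$ be the projection onto $X$. Evaluating $x\in\mathbb R^n$ means evaluating $\pi x$, and $\psi(x,u)$ stands for $\psi_{f(\pi x)}(u)$.

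### 4.1 The Multi-TPC algorithm

Given $N$, set

$$h=N^{-1/d},\qquad\beta=\frac1{8d^2},\qquad H=\frac2{\lceil h^{\beta-1}\rceil},\qquad h_1=\frac H{\lceil h^{-\beta-\beta/d}\rceil}.$$

Thus $H\asymp h^{1-\beta}$ and $h_1\asymp h^{1+\beta/d}$. The cube $Q$ is partitioned into half-open *blocks* of side $H$. Each block is divided into $M=(H/h_1)^d$ cells of side $h_1$, whose centers are called *sites*.

A *model* is a pair of maps $\hat x:Q\to\mathbb R^n$ and $\hat\varphi:Q\to\mathbb R$. It predicts a solution and the value of each scalarized problem. For a set $V$ of sites, the hypervolume predicted over a block $B$ is

$$P_B(V)=\int_B\Big(T(u)-\min_{v\in V\cap B}\big[\hat\varphi(v)+\omega(v-u)\big]\Big)_+du,$$

with $P_B(V)=0$ if $V\cap B=\emptyset$. An integer $q$ serves as a guess for the unknown exponents of the problem.

> **Algorithm 1** Multi-TPC
>
> **Input:** a budget $N$ and a vector $a$ drawn uniformly from the open unit ball of $\mathbb R^n$.
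>
> 1. **Model step.** For $q=2,\ldots,\lceil\ln N\rceil$, compute $(\hat x_q,\hat\varphi_q)=$ `buildModel`$(q)$. Abandon any call that would exceed $Nh^{\beta/3}$ evaluations.
> 2. **Selection step.** In each block, draw one test site $v$ uniformly and independently, and evaluate all the $\hat x_q(v)$. Let $O_q(v)=\psi(\hat x_q(v),v)$ if the evaluated point is feasible, and $+\infty$ otherwise. Model $q$ *passes* at $v$ if $\min_{q'}O_{q'}(v)$ is finite and within $2h^2$ of both $O_q(v)$ and $\hat\varphi_q(v)$. Let $(\hat x,\hat\varphi)$ be a model with the most passes.
> 3. **Design step.** With $N'$ evaluations left, choose a set $V$ of at most $N'$ sites that maximizes $\sum_BP_B(V)$. Evaluate $\hat x(v)$ for $v\in V$.
>
> **Return** the list $L_N$ of feasible non dominated evaluated points.

If the budget runs out or no model is completed, the current list is returned. This only happens for small $N$. The maximization in the design step uses no evaluation.

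### 4.2 Building a model

For $w=(u,\tau)\in Q\times(0,\frac12]$, define on $\mathbb R^n$ the penalized and tilted function

$$G_w(x)=\tau^2\psi(x,u)+\big(c(\pi x)+\tau\big)_++\|x-\pi x\|-\tau^3\langle a,x\rangle.$$

One value of $G_w$ costs one evaluation. Its minimizer is followed first as $\tau$ decreases, and then as $u$ moves. The parameters are

$$\vartheta=h^{q^2},\qquad\varepsilon=\vartheta^4,\qquad p=8q^2/\beta,\qquad\tau_j=q^{-1}\exp(-jh^{\beta/2}).$$

Let $j_*$ be the first index with $\tau_j\le h^q$, and let $\tau_*=\tau_{j_*}$. The *nodes* of a block are the centers of its $p^d$ equal subcubes. The *interpolant* of data at these nodes is the tensor Lagrange polynomial of degree less than $p$ in each variable. Two blocks are *neighbours* if their closures meet.

> **Algorithm 2** `buildModel`$(q)$
>
> 1. Evaluate a uniform grid of $X$ with spacing $1/\lceil(\ln N)^8\rceil$.
> 2. **Descent in $\tau$.** For each node $u$ and for $j=0,\ldots,j_*$:
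>    - if $j<p$, let $\tilde x$ be the best grid point for $G_{u,\tau_j}$ and set $x^j=$ `correct`$(G_{u,\tau_j},\tilde x,1/\ln N,\varepsilon)$;
>    - otherwise, let $\tilde x=\sum_{l=1}^p(-1)^{l+1}\binom pl x^{j-l}$ and set $x^j=$ `correct`$(G_{u,\tau_j},\tilde x,\vartheta,\varepsilon)$.
>
>    Store $x[u]=x^{j_*}$.
> 3. **Sweeps.** Repeat the following round $q$ times. For each of the $2^d$ orientations of the axes, visit the blocks in the corresponding lexicographic order. For each node $u$ of the visited block and each neighbour $B$ of that block:
>    - let $\tilde x$ be the value at $u$ of the interpolant of the points stored in $B$;
>    - replace $x[u]$ by `correct`$(G_{u,\tau_*},\tilde x,\vartheta,\varepsilon)$ if this lowers $G_{u,\tau_*}$.
> 4. **Return**, block by block, the interpolants $\hat x_q$ of the $x[u]$ and $\hat\varphi_q$ of the $\psi(x[u],u)$.

The alternating orders come from fast sweeping [33]. The sweeps play a role similar to that of the linked sequences in [6, 26]: a solution whose basin is too narrow to be found directly is inherited from a neighbour.

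### 4.3 The corrector

The corrector is built on the center of gravity method [28], with finite differences at randomly perturbed points.

> **Algorithm 3** `locate`$(g,z_0,\rho,\varepsilon)$, for $g:\mathbb R^l\to\mathbb R$
>
> Let $S$ be the ball of center $z_0$ and radius $\rho$. Repeat $\lceil25\,l\ln(1/\varepsilon)\rceil$ times:
>
> 1. Let $o$ be the centroid of $S$, and draw $z$ uniformly from $o+[0,\varepsilon^{10}]^l$.
> 2. Compute the forward difference gradient $\hat g$ of $g$ at $z$, with step $\varepsilon^{20}$.
> 3. Replace $S$ by $\{z'\in S:\langle\hat g,z'-o\rangle\le0\}$.
>
> **Return** the drawn point with the least observed value. If $l=0$, query and return the only point.

> **Algorithm 4** `correct`$(G,x_0,\theta,\varepsilon)$
>
> For each partition $(I,J)$ of the coordinates, write $x=(\xi,z)=(x_I,x_J)$ and run `locate`$(\tilde\Psi,\xi_0,\theta^3,\varepsilon^4)$. Here $\tilde\Psi(\xi)$ is the value of $G(\xi,\cdot)$ at the output of `locate`$(G(\xi,\cdot),z_0,\theta/3,\varepsilon^{124})$.
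>
> **Return** the point with the least value of $G$ among all those queried.

A call to `correct` always uses $O(\ln^2(1/\varepsilon))$ evaluations, with a constant that depends only on $n$.

## 5 Convergence analysis of the Multi-TPC algorithm

The analysis first shows that the corrector works near the global minimizer of $G_w$ for almost every $w$. It then shows that the predictor stays close enough to this minimizer, except on a small part of $Q$. The last step compares the design with the best $N$ points. The following assumption holds throughout the section.

**Assumption 5.1.** *The functions $f$ and $c$ are Lipschitz and subanalytic on $X$. The set $\Omega$ is nonempty and is the closure of $\{x\in X:c(x)<0\}$.*

Constants may depend on the problem, on $a$ and on a fixed $q$, but never on $N$.

### 5.1 Preliminaries

Each $G_w$ is coercive. For a partition $x=(\xi,z)$, let $\Psi_w(\xi)=\min_zG_w(\xi,z)$. The functions $G_w$ and $\Psi_w$ form subanalytic families with a common Lipschitz constant $\Lambda$. Apply (S3) to their derivatives along coordinate lines. After enlarging $\Lambda$, each such derivative has total variation at most $\Lambda$.

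**Lemma 5.1.** *There is $\alpha\in(0,1]$ such that, for all small $\tau$ and all $u\in Q$, every minimizer $x$ of $G_{u,\tau}$ satisfies*

$$x\in X,\qquad c(x)\le-\tau/2,\qquad0\le\psi(x,u)-\varphi(u)\le\tau^\alpha.$$

*Proof.* Replacing $x$ by $\pi x$ lowers $G_{u,\tau}$ by at least $(1-\tau^3)\|x-\pi x\|$, so $x\in X$. Let $e(\tau)=\max_{x'\in\Omega}\operatorname{dist}(x',\{c\le-\tau\})$. By Assumption 5.1 and Dini's theorem, $e(\tau)\to0$. Compare $x$ with a point of $\{c\le-\tau\}$ that lies within $e(\tau)$ of a point attaining $\varphi(u)$. This gives

$$\tau^2\psi(x,u)+(c(x)+\tau)_+\le\tau^2\big(\varphi(u)+Ce(\tau)+\sqrt n\,\tau\big).$$

Since $\psi$ is bounded, $(c(x)+\tau)_+=O(\tau^2)$ and so $c(x)\le-\tau/2$. Thus $x$ is feasible and $\psi(x,u)\ge\varphi(u)$. The upper bound follows from (S3). □

### 5.2 Regular subproblems

**Definition 5.1.** A Lipschitz function $g$ is *$\theta$-radial about $\bar z$* if $\langle\nabla g(z),z-\bar z\rangle\ge\theta\|z-\bar z\|^2$ at every point of differentiability with $\|z-\bar z\|\le\theta$.

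Integration along almost every ray, followed by continuity, then gives

$$g(z)-g(\bar z)\ge\tfrac\theta2\|z-\bar z\|^2\quad\text{for }\|z-\bar z\|\le\theta.\tag{3}$$

**Definition 5.2.** Let $0<\theta\le1$. A coercive Lipschitz function $G$ is *$\theta$-regular* if there are a partition of the coordinates and a point $x^*=(\xi^*,z^*)$ such that:

- **(R1)** $G(x)-G(x^*)\ge\theta\min\{\|x-x^*\|^2,1\}$ for all $x\in\mathbb R^n$;
- **(R2)** for $\|\xi-\xi^*\|\le\theta$, the function $G(\xi,\cdot)$ has a unique minimizer $\zeta(\xi)$ and is $\theta$-radial about it, and $\|\zeta(\xi)-z^*\|\le\|\xi-\xi^*\|/\theta$;
- **(R3)** $\Psi=\min_zG(\cdot,z)$ is $\theta$-radial about $\xi^*$.

Either part of the partition may be empty. The property persists when $\theta$ decreases. The next statement is a variant of the genericity theorem of [15], and is proved directly.

**Theorem 5.2.** *For each $w$, and for almost every $a$, the function $G_w$ is $\theta$-regular for some $\theta>0$.*

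*Proof.* Write $G=G_w=F-\langle b,\cdot\rangle$ with $b=\tau^3a$. By (S1) and (S2), it suffices to find a suitable $b$ in every nonempty open subset $\mathcal O$ of the unit ball.

The conjugate $F^*(b)=\max_x[\langle b,x\rangle-F(x)]$ is finite, convex and subanalytic on $\mathcal O$. Shrink $\mathcal O$ so that $F^*$ is $C^3$ and $\nabla^2F^*$ has constant rank $l$. Every maximizer is a subgradient of $F^*$, so the maximizer is unique and equals $x(b)=\nabla F^*(b)$.

A positive semidefinite matrix of rank $l$ has an invertible principal submatrix of order $l$. Let $I$ be the index set of such a submatrix at some point of $\mathcal O$, and let $J$ be its complement. Near that point, $b\mapsto(x_I(b),b_J)$ is a $C^2$ diffeomorphism onto a product of open balls $\Xi\times\mathcal B$. In the coordinates $(\xi,b_J)$, the map $x=(\xi,x_J)$ still has rank $l$. Therefore $\partial x_J/\partial b_J=0$, and $x_J=\zeta(\xi)$ for a $C^2$ map $\zeta$.

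Fix $b_J$ at the center of $\mathcal B$, let $2\sigma$ be the radius of $\mathcal B$, and put $g_\xi(z)=F(\xi,z)-\langle b_J,z\rangle$. The point $\zeta(\xi)$ minimizes $F(\xi,\cdot)-\langle b_J',\cdot\rangle$ for every $b_J'\in\mathcal B$. Hence

$$g_\xi(z)-g_\xi(\zeta(\xi))\ge2\sigma\|z-\zeta(\xi)\|\quad\text{for all }z\text{ and all }\xi\in\Xi.$$

By (S5), one has $\langle\nabla g_\xi(z),z-\zeta(\xi)\rangle\ge\sigma\|z-\zeta(\xi)\|$ within some radius of $\zeta(\xi)$. Let $R(\xi)$ be half the supremum of the admissible radii in $(0,1]$. This function is positive and subanalytic, so it is continuous near some $\xi^*\in\Xi$. Let $b$ be the vector with coordinates $(\xi^*,b_J)$ and let $x^*=x(b)$. Then (R2) holds for small $\theta$.

For small $b'$, one has $F^*(b+b')\le F^*(b)+\langle b',x^*\rangle+C\|b'\|^2$. Together with $F(x)\ge\langle b+b',x\rangle-F^*(b+b')$, this yields

$$G(x)-G(x^*)\ge\langle b',x-x^*\rangle-C\|b'\|^2.$$

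Taking for $b'$ a small fixed multiple of $(x-x^*)/\max\{1,\|x-x^*\|\}$ proves (R1).

Finally, the identity $F(x(b))=\langle b,x(b)\rangle-F^*(b)$, valid on $\mathcal O$, shows that $\Psi(\xi)=G(\xi,\zeta(\xi))$ is $C^2$ on $\Xi$. By (R1), its gradient vanishes and its Hessian is positive definite at $\xi^*$. This gives (R3). □

In the next two statements, "small" refers to a threshold that depends only on $n$ and $\Lambda$.

**Lemma 5.3.** *Let $g$ be one of the functions $G_w(\xi,\cdot)$ or $\Psi_w$, and let it be $\theta$-radial about $\bar z$, with $\theta\le1$. Assume that $\|z_0-\bar z\|\le\rho$, that $\varepsilon\le\rho\le\theta/3$ and that $\varepsilon$ is small. Then all queries of* `locate`$(g,z_0,\rho,\varepsilon)$ *are within $3\rho$ of $\bar z$. Outside an event of probability at most $\varepsilon^3$, if all values are observed with error at most $\varepsilon^{30}$, the output is within $\varepsilon$ of $\bar z$.*

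*Proof.* The centroids stay in the initial ball, which proves the first claim.

On a coordinate line, the $L^1$ distance between the derivative of $g$ and its difference quotient with step $t$ is at most $t$ times the total variation of the derivative. At a drawn point, each exact difference quotient therefore has a conditional expected error of at most $\Lambda\varepsilon^{20}/\varepsilon^{10}$. Observation errors add at most $2\varepsilon^{10}$ per coordinate. Apply Rademacher's theorem, Markov's inequality and a union bound. Outside an event of probability $\varepsilon^3$, at every drawn point $z$ the gradient exists and $\|\hat g-\nabla g(z)\|\le\varepsilon^6$.

Suppose that all drawn points satisfy $\|z-\bar z\|\ge\varepsilon^4$. Since $\theta\ge3\varepsilon$,

$$\langle\hat g,z-\bar z\rangle\ge\|z-\bar z\|(\theta\varepsilon^4-\varepsilon^6)\ge\varepsilon^9.$$

For $\|z'-\bar z\|\le\varepsilon^{10}$, it follows that $\langle\hat g,z'-o\rangle\le-\varepsilon^9+O(\varepsilon^{10})<0$. Thus $S$ always contains the image of the initial ball by the homothety of center $\bar z$ and ratio $\varepsilon^{10}$. By Grünbaum's inequality [18], each cut through the centroid keeps at most a fraction $1-1/\mathrm e$ of the volume. The final fraction is less than $\varepsilon^{11l}$, a contradiction.

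Some drawn point is therefore within $\varepsilon^4$ of $\bar z$, and the output $z$ satisfies $g(z)-g(\bar z)\le(\Lambda+2)\varepsilon^4$. By (3), $\|z-\bar z\|^2=O(\varepsilon^3)\le\varepsilon^2$. □

**Theorem 5.4.** *Let $G_w$ be $\theta$-regular with minimizer $x^*$. Assume that $\varepsilon\le\theta\le1/10$, that $\varepsilon$ is small and that $\|x_0-x^*\|\le\theta^3$. With probability at least $1-\varepsilon$, the output $x$ of* `correct`$(G_w,x_0,\theta,\varepsilon)$ *satisfies*

$$G_w(x)\le G_w(x^*)+\varepsilon^3.\tag{4}$$

*Every point satisfying (4) is within $\varepsilon$ of $x^*$.*

*Proof.* Consider the partition of Definition 5.2. The outer queries satisfy $\|\xi-\xi^*\|\le3\theta^3$. By (R2), $\|\zeta(\xi)-z_0\|\le3\theta^2+\theta^3\le\theta/3$, so Lemma 5.3 applies to every inner call. When these calls succeed, $\tilde\Psi$ differs from $\Psi_w$ by at most $\Lambda\varepsilon^{124}\le(\varepsilon^4)^{30}$. By (R3), the lemma then applies to the outer call. Some queried point thus has a value at most $G_w(x^*)+\Lambda\varepsilon^4+\varepsilon^{120}$, which implies (4). The failure probabilities sum to less than $\varepsilon$. The last claim follows from (R1). □

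A point satisfying (4) is called *accurate* for $w$. Accuracy is preserved when a point is replaced by a better one, so the algorithm never has to recognize it.

### 5.3 Continuation

Let $\theta(w)$ be half the supremum of the $\theta$ for which $G_w$ is $\theta$-regular, and zero if there is none. By (S1), it is subanalytic jointly in $w$ and $a$. By Theorem 5.2 and Fubini's theorem, almost every $a$ is such that $\theta(w)>0$ for almost every $w$. **Such an $a$ is fixed in this subsection.**

Where $\theta(w)>0$, let $x^*(w)$ be the minimizer of $G_w$ and let $\chi(w)=\psi(x^*(w),u)$. Both maps are bounded and subanalytic.

**Lemma 5.5.** *There are a compact set $Z_0$ with $\partial Q\subseteq Z_0\subset Q$, and positive constants $\alpha,K,\bar\tau,s_0$, such that $D=\operatorname{dist}(\cdot,Z_0)$ has the following properties on $Q$.*

1. *The set $\{D<s\}$ has volume $O(s)$.*
2. *If $0<\tau\le\bar\tau$ and $D(u)\ge3\tau^\alpha$, then $G_{u,\tau}$ is $\tau^K$-regular and the conclusions of Lemma 5.1 hold. Moreover, $g=(x^*,\chi)$ satisfies, for every $p$,*
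$$\|\partial_{u_i}^pg(u,\tau)\|\le C_pD(u)^{-p},\qquad\|\partial_\tau^pg(u,\tau)\|\le C_p\tau^{-p}.$$
3. *Every $u$ with $0<D(u)<s_0$ is joined to $\{D=s_0\}$ by a continuous path in $\{D\ge D(u)\}$. This path consists of at most $K$ arcs, each monotone in every coordinate.*

*Proof.* Apply Lemma 3.1 to the components of $g$ on $P=Q\times[0,\frac12]$, and let $Z$ be the union of the resulting sets. By (S2), $Z$ can be enlarged, keeping $\dim Z\le d$, so that $\theta$ is positive and continuous on $P\setminus Z$. The minimum of $\theta$ over the compact set $\{w\in P:\operatorname{dist}(w,Z)\ge\tau/2\}$ is a positive subanalytic function of $\tau$. By (S3), it is at least $\tau^K$ for small $\tau$.

Let $Z'=Z\cap\{\tau>0\}$ and $Z_0=\{u:(u,0)\in\overline{Z'}\}$. Then $\partial Q\subseteq Z_0$, and $\dim Z_0<d$ by (S2). This proves the first property.

By compactness, $\max\{D(u):(u,\tau)\in Z\}$ tends to zero as $\tau\downarrow0$. After decreasing the exponent $\alpha$ of Lemma 5.1, this maximum is at most $\tau^\alpha$ for small $\tau$.

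Now assume $D(u)\ge3\tau^\alpha$. A point of $Z$ within $\tau/2$ of $(u,\tau)$ would force $D(u)\le(3\tau/2)^\alpha+\tau/2\le2\tau^\alpha$. Hence $\operatorname{dist}((u,\tau),Z)\ge\tau/2$, which gives the regularity and the bound in $\tau$. Every $(u',\tau)\in Z$ satisfies $\|u-u'\|\ge D(u)-\tau^\alpha\ge2D(u)/3$, which gives the bound in $u_i$.

For the third property, apply (S4) to $D$ and use the paths $t\mapsto\Theta(b,t)$. Their coordinates form a subanalytic family, so (S3) bounds the number of monotone arcs. Enlarge $K$ if necessary. □

Put $s=h^{1-2\beta}$, so that $H/s=O(h^\beta)$. A block is *good* if it contains a point with $D\ge s$. The other blocks have total volume at most $C_0s$, for a constant $C_0>0$.

**Theorem 5.6.** *There is $q_0$ such that the following holds for each fixed $q\ge q_0$ and all large $N$. The call* `buildModel`$(q)$ *is not abandoned. With probability at least $1-N^{-2}$, every $u$ in a good block satisfies*

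$$\pi\hat x_q(u)\in\Omega,\qquad|\psi(\hat x_q(u),u)-\varphi(u)|\le h^{\alpha q/2},\qquad|\hat\varphi_q(u)-\varphi(u)|\le h^{\alpha q/2}.$$

*Proof.* Choose an integer $q_0>\max\{K,d,4/\alpha,1/\bar\tau\}$ with $3q_0^{-\alpha}\le s_0/2$.

*Cost.* There are $O(H^{-d})=O(Nh^\beta)$ nodes. Each causes $O(h^{-\beta/2}\ln N)$ corrector calls, of cost $O(\ln^2N)$. The initial grid has polylogarithmic size. The total is $o(Nh^{\beta/3})$, so the call is completed.

With probability at least $1-N\varepsilon\ge1-N^{-2}$, every corrector call that meets the hypotheses of Theorem 5.4 returns an accurate point. Assume this event. Note that $h^q/2\le\tau_*\le h^q$, so that $\tau^K\ge\vartheta$ for all $\tau\ge\tau_*$.

*Descent in $\tau$.* Let $u$ be a node with $D(u)\ge s_0/2$. The second property of Lemma 5.5 applies to $(u,\tau)$ for all $\tau\le1/q$.

For $j<p$, one has $\tau_j\ge1/(2q)$, so $G_{u,\tau_j}$ is $(1/\ln N)$-regular. The best grid point has a value within $O((\ln N)^{-8})$ of the minimum. By (R1), it is within $(\ln N)^{-3}$ of the minimizer. Hence $x^j$ is accurate.

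Let $j\ge p$ and assume that the preceding points are accurate. The $p$-th derivative of $x^*$ with respect to $\ln\tau$ is bounded, and the predictor sets a $p$-th difference to zero. Therefore

$$\|\tilde x-x^*(u,\tau_j)\|\le C(h^{\beta/2})^p+2^p\varepsilon=O(\varepsilon)\le\vartheta^3,$$

and $x^j$ is accurate. By induction, $x[u]$ is accurate for $(u,\tau_*)$.

Call a block *solved* when all its stored points are accurate. Every block that meets $\{D\ge s_0\}$ is now solved.

*Interpolation.* Let $B$ be a good block and let $3B$ be the concentric cube of side $3H$. On $3B$, one has $D\ge s/2\ge3\tau_*^\alpha$, and $3B\subset Q$ because $\partial Q\subseteq Z_0$. Let $\Pi_i$ denote interpolation in the variable $u_i$. On $3B$, its operator norm is bounded in terms of $p$, and

$$\mathrm{Id}-\Pi_1\cdots\Pi_d=\sum_i\Pi_1\cdots\Pi_{i-1}(\mathrm{Id}-\Pi_i).$$

If $B$ is solved, Lemma 5.5 shows that its two interpolants approximate $x^*(\cdot,\tau_*)$ and $\chi(\cdot,\tau_*)$ on $3B$ with error

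$$O\big((H/s)^p+\varepsilon\big)=O(\varepsilon).\tag{5}$$

This is less than $\vartheta^3$. Consequently, a block that is visited while it has a solved good neighbour becomes solved. Solved blocks remain solved.

*Sweeps.* Take a good block and a point in it with $D\ge s$. If $D\ge s_0$ at this point, the block is already solved. Otherwise, follow the path of Lemma 5.5 from $\{D=s_0\}$ to this point. All blocks met by the path are good, and the first one is solved.

The blocks met by one monotone arc form a chain of neighbours that is increasing in one of the $2^d$ lexicographic orders. If the first block of the chain is solved, one round solves the whole chain. After $q>K$ rounds, every good block is solved.

Finally, $c(x^*(u,\tau_*))\le-\tau_*/2$ and $\varepsilon=o(\tau_*)$, so (5) makes $\pi\hat x_q(u)$ feasible. By (5) and Lemma 5.1, both errors in the statement are at most $\tau_*^\alpha+O(\varepsilon)\le h^{\alpha q/2}$. □

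### 5.4 Convergence results

The main result can now be stated. The same vector $a$ is used for all budgets.

**Theorem 5.7.** *Let Assumption 5.1 hold, with the normalization of Section 2. Almost surely, for all sufficiently large $N$, the list returned by Multi-TPC with budget $N$ satisfies*

$$\Gamma_N\le\operatorname{gap}(f(L_N))\le\Gamma_N+N^{-\frac1d-\frac1{32d^4}}.$$

*In particular, $\operatorname{gap}(f(L_N))=O(N^{-1/(m-1)})$. If the front is nondegenerate, then $\operatorname{gap}(f(L_N))/\Gamma_N\to1$.*

*Proof.* The lower bound holds because $|L_N|\le N$. Put $\sigma=\beta/(4d)$, so that the error term equals $h^{1+\sigma}$. Fix $a$ as in Section 5.3 and assume the conclusion of Theorem 5.6 for $q=q_0$. The errors in that conclusion are at most $h^2$.

*Step 1: the selected model is correct at most sites.* A site $v$ is *sound* for model $q$ if $\pi\hat x_q(v)$ is feasible and both $\psi(\hat x_q(v),v)$ and $\hat\varphi_q(v)$ are within $3h^2$ of $\varphi(v)$.

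Let $n_0=C_0sH^{-d}$. This bounds the number of blocks that are not good, and is at least a constant times $h^{-\beta}$. At the test site of a good block, $\min_qO_q(v)\in[\varphi(v),\varphi(v)+h^2]$. There, model $q_0$ passes, and the site is sound for every model that passes. The selected model thus fails at most $n_0$ tests and has at most $2n_0$ unsound test sites.

Condition on the models, and consider one with more than $8n_0M$ unsound sites. Its number of unsound test sites is a sum of independent Bernoulli variables with mean above $8n_0$. By Chernoff's bound, this sum is at most $2n_0$ with probability at most $\exp(-n_0)$. Outside an event of probability $\exp(-n_0)\ln N$, the selected model therefore has at most $8n_0M$ unsound sites.

Call a block *spoiled* if it contains such a site. Since $M=O(h^{-\beta(d+1)})$, the spoiled blocks have total volume

$$O(sM)=O(h^{1-\beta(d+3)}).\tag{6}$$

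They contain $O(Nh^{1-\beta(d+4)})=O(Nh^{3/8})$ sites.

*Step 2: little is lost on spoiled blocks.* The blocks that are not good have volume at most $C_0s$. Hence every $u\in Q$ is within $O(s^{1/d})$ of the test site $v$ of a good block. At this site, $\psi_{f(L_N)}(v)\le\varphi(v)+h^2$. By Lipschitz continuity, $\psi_{f(L_N)}-\varphi=O(s^{1/d})$ on all of $Q$. With (1) and (6), the spoiled blocks contribute to the gap at most

$$O\big(h^{1+1/d-\beta(d+5)}\big)=O\big(h^{1+1/(4d)}\big).\tag{7}$$

*Step 3: a competing design.* Let $W_0$ consist of all sites of spoiled blocks and all sites whose cell touches the boundary of its block. The latter act as the "firewalls" of quantization theory [17]. Their number is $O(H^{-1}h_1^{1-d})=O(Nh^{\beta/d})$. The model and selection steps use $O(Nh^{\beta/3}\ln N)$ evaluations. Hence

$$k:=N'-|W_0|=N-o(Nh^\sigma).$$

Let $A$ attain $\Gamma_k$. Form $W$ by adding to $W_0$, for each $y\in A$ with $v(y)\in Q$, the site whose cell contains $v(y)$. Then $|W|\le N'$.

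Let $u$ lie in an unspoiled block $B$ and let $y\in A$. If $v(y)\in B$, put $v'=v(y)$. Otherwise, let $v'$ be a point where the segment $[u,v(y)]$ meets $\partial B$. In both cases, some $v\in W\cap B$ satisfies $\|v-v'\|_\infty\le h_1$. By soundness and the equality case of (2),

$$\hat\varphi(v)+\omega(v-u)\le\varphi(v')+\omega(v'-u)+2h_1+3h^2\le\psi_y(u)+O(h_1).$$

Therefore

$$P_B(W)\ge\int_B(T-\psi_A)_+\,du-O(h_1)H^d.\tag{8}$$

*Step 4: comparison.* The chosen design $V$ satisfies $\sum_BP_B(V)\ge\sum_BP_B(W)$. On a spoiled block, $W$ contains every site, so $P_B(V)\le P_B(W)$. The inequality between the sums therefore remains true when they are restricted to unspoiled blocks.

If $B$ is unspoiled and $v\in V\cap B$, then $\pi\hat x(v)$ is feasible and has been evaluated. By (2),

$$\psi_{f(L_N)}(u)\le\hat\varphi(v)+\omega(v-u)+6h^2.$$

Hence $\int_B(T-\psi_{f(L_N)})_+\,du\ge P_B(V)-6h^2H^d$. Combining this with (7) and (8) gives

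$$\operatorname{gap}(f(L_N))\le\Gamma_k+O(h_1)+O\big(h^{1+1/(4d)}\big)=\Gamma_k+o(h^{1+\sigma}).$$

By Lemma 2.1, $\Gamma_k-\Gamma_N=O((N-k)N^{-1-1/d})=o(h^{1+\sigma})$.

The failure probabilities are summable in $N$, so the Borel–Cantelli lemma proves the upper bound. The last two claims follow from Lemma 2.1. □

**Corollary 5.7.1.** *Let $g:X\to\mathbb R$ be Lipschitz and subanalytic, and let $c$ satisfy Assumption 5.1. Apply Multi-TPC to $f=(g,g)$. Almost surely, for every $k$, the best feasible value found with budget $N$ is $\min_\Omega g+O(N^{-k})$.*

*Proof.* Here $h=1/N$ and $\psi(x,u)-\varphi(u)=g(\pi x)-\min_\Omega g$. Theorem 5.6 does not use the normalization of Section 2. Apply it with $q\ge\max\{q_0,2k/\alpha\}$ at the test site of a good block, and use the Borel–Cantelli lemma. □

## 6 Consequences for data profiles

### 6.1 The best possible budget

Consider the convergence test of [6], with the exact front as reference. A list $L$ solves the problem with tolerance $\delta$ when $HV(f(L))\ge(1-\delta)HV(f(\Omega))$. Let

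$$N^*(\delta)=\min\{k:\Gamma_k\le\delta\,HV(f(\Omega))\}.$$

No solver can pass the test with fewer than $N^*(\delta)$ evaluations.

**Theorem 6.1.** *Let Assumption 5.1 hold and let the front be nondegenerate. Then $N^*(\delta)\asymp\delta^{-(m-1)}$. Almost surely, for every $\eta>0$ and all sufficiently small $\delta$, Multi-TPC with budget $\lceil(1+\eta)N^*(\delta)\rceil$ passes the test.*

*Proof.* The order of $N^*(\delta)$ follows from Lemma 2.1. Put $k=N^*(\delta)$ and $N=\lceil(1+\eta)k\rceil$. The same lemma gives $\Gamma_k-\Gamma_N\ge\gamma(N-k)N^{-1-1/d}$, which is at least a constant times $N^{-1/d}$. For small $\delta$, this exceeds the error term of Theorem 5.7. □

The leading term of the optimal budget thus depends only on the front. Data profiles measure budgets in groups of $n+1$ evaluations, but in this regime the number of variables has no effect at leading order.

### 6.2 Limits of the result

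The first limit concerns the class of problems. The construction is the usual hidden well [28], repeated at infinitely many scales.

**Theorem 6.2.** *For every randomized solver, there is a Lipschitz problem on $\Omega=X$ such that $\Gamma_N=0$ for all $N\ge1$ and, almost surely, the gap of the solver is at least $N^{-1/n}/\ln N$ for infinitely many budgets $N$.*

*Proof.* Let $z_0$ be the center of $X$ and let $\rho_0=\frac12$. Put $\rho_j=\frac14\rho_{j-1}(2^jN_j)^{-1/n}$. The increasing integers $N_j$ are chosen so large that $\rho_j\le\rho_{j-1}/8$ and $2^{-m}\rho_j\ge N_j^{-1/n}/\ln N_j$. Draw $z_j$ uniformly from the cube of center $z_{j-1}$ and side $\rho_{j-1}$. Define

$$b_j(x)=\min\{\rho_j,(2\rho_j-\|x-z_j\|_\infty)_+\},\qquad f_1=\cdots=f_m=\tfrac12-\sum_{j\ge1}b_j.$$

Each $b_{j+1}$ is supported where $b_j$ equals its maximum. The objectives are therefore 1-Lipschitz with values in $[0,\frac12]$, and the front is a single point.

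Until it queries the support of $b_j$, the solver behaves as on the problem defined by $b_1,\ldots,b_{j-1}$. With budget $N_j$, it does so with probability at most $N_j(4\rho_j/\rho_{j-1})^n=2^{-j}$. Otherwise its best value is at least $\rho_j$ above the minimum, and its gap is at least $2^{-m}\rho_j$. The Borel–Cantelli lemma and Fubini's theorem provide a fixed choice of the $z_j$ with the stated property. □

For $n\ge m-1$, subanalyticity therefore cannot simply be dropped from Theorem 5.7.

The second limit concerns the budget. Running Multi-TPC with budgets $1,2,4,\ldots$ gives a solver that does not know $N$ and still has a gap $O(N^{-1/(m-1)})$ under Assumption 5.1. However, no such solver has a ratio tending to one on all problems. The next bound is a quadratic analogue of that of de Bruijn and Erdős [10].

**Theorem 6.3.** *Let $f(x)=(x,1-x)$ on $\Omega=[0,1]$. Every sequence $x_1,x_2,\ldots$ in $\Omega$ satisfies*

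$$\limsup_{N\to\infty}\frac{\operatorname{gap}(f(\{x_1,\ldots,x_N\}))}{\Gamma_N}\ge\frac1{2(\ln2)^2}>1.04.$$

*Proof.* The first $N$ points cut $[0,1]$ into intervals of lengths $\ell_i$. Let $S_N=\sum\ell_i^2$ and $E_N=-\sum\ell_i\ln\ell_i$. The gap is $S_N/2$, and $\Gamma_N=1/(2N+2)$. Suppose that $S_N\le\kappa/N$ for all large $N$.

If $x_k$ splits an interval into lengths $\ell$ and $\ell'$, then $S$ decreases by $\Delta_k=2\ell\ell'$. The binary entropy of $t$ is at most $2\ln2\,\sqrt{t(1-t)}$ [23], so $E$ increases by at most $\ln2\,\sqrt{2\Delta_k}$. Summation by parts gives

$$\sum_{k\le N}k\Delta_k\le\sum_{k<N}S_k\le(\kappa+o(1))\ln N.$$

By the Cauchy–Schwarz inequality, $E_N\le(\ln2\,\sqrt{2\kappa}+o(1))\ln N$. By Jensen's inequality, $E_N\ge-\ln S_N\ge\ln N-O(1)$. Hence $\kappa\ge1/(2(\ln2)^2)$. □

## 7 Conclusion

For Lipschitz subanalytic problems whose strictly feasible points are dense in the feasible set, $N$ evaluations give the hypervolume of the best $N$ points of the global Pareto front, up to $o(N^{-1/(m-1)})$. A single algorithm achieves this when its budget is known. It spends a vanishing fraction of that budget on locating the Pareto set, and uses the rest to place points on it.

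The result is asymptotic, with a threshold that depends on the problem and can be very large. It assumes exact values, ignores the cost of internal computations, and uses constraint values instead of an extreme barrier. It makes no claim about the rate of DMulti-MADS itself.

Future work could treat constraints that return only a yes or no answer, and obtain sharp ratios for degenerate fronts. High-order prediction along the list could also be tested as a search step in existing direct multisearch methods.
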